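# From Laplace to Doob: Which Markov Models Can Mamba Learn Optimally In-Context?

Claude

*Autonomous unpublished manuscript*

## Abstract

One Mamba layer with a linear readout can reproduce Laplacian smoothing, the Bayes predictor for unstructured Markov chains. We ask how much the layer gains when the chains are known to lie in a smaller model. On a $d$-dimensional model, Bayesian prediction has redundancy $\frac d2\log T$. We prove that Mamba pays for a different dimension. As its convolution window grows, its best redundancy decreases to $\frac D2\log T$, where $D$ is the dimension of the Zariski closure of the model. We also classify the models on which a finite window attains this limit. There are exactly three kinds, arising from tied Pólya urns, time reversal and Doob transforms. For each kind, a window of length two already gives an exact Bayes predictor. For every other model, each finite window leaves a gap that no choice of width, heads or selective gates can close.

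## 1 Introduction

Random Markov chains are a standard test of in-context learning, because the optimal predictor is known (Edelman et al., 2024). Bondaschi et al. (2025) showed that a simplified one-layer Mamba, called MambaZero, represents this predictor exactly when the rows of the kernel are independent Dirichlet vectors. The convolution detects transitions, the recurrence counts them, and the readout normalizes the counts.

That prior describes a learner with no structural knowledge. Pretraining could teach much more: that the chains are reversible, or doubly stochastic, or governed by one parameter. Two observations in the same paper suggest that Mamba treats such knowledge in an unusual way. Its smallest binary construction pools the counts of $0\to1$ and $1\to0$, as an estimator for reversible chains would. And a network trained on part of the parameter space still predicts well on the rest, which the Bayes predictor of the training prior cannot do. This leads to our question:

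> **Which prior knowledge about a Markov chain can one Mamba layer use?**

We answer it, to leading order in the redundancy, for first-order chains and the normalized linear readout of MambaZero. Our contributions are as follows.

- We give three kinds of families on which a window of length two is exactly Bayes optimal (Theorem 1). Laplacian smoothing is the simplest case.
- For every analytic model, we determine the optimal redundancy with long windows. Mamba can exploit the polynomial equations satisfied by the model, and nothing else (Theorem 2).
- We prove that the three kinds are the only ones for which a finite window suffices (Theorem 3).
- We show that the architecture forces extrapolation to held-out kernels (Corollary 4).

### 1.1 Related work

Expressivity results for selective state space models concern function classes, formal languages, recall and state tracking (Cirone et al., 2024; Sarrof et al., 2024; Huang et al., 2025; Shakerinava et al., 2026). Zhang and Xing (2026) study Bayes optimality on latent-state tasks. The closest result is Theorem 1 of Bondaschi et al. (2025), which treats the full model. We know of no earlier converse that ranges over models.

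Our second family comes from the edge-reinforced random walk of Coppersmith and Diaconis. That walk was developed as a prior by Diaconis and Rolles (2006) and extended by Bacallado (2011) and Bacallado, Sabot and Tarrès (2021). Our exchangeability calculation for this family is theirs, with tied edges added. Zabell (1995) and Rolles (2003) characterize the Dirichlet and edge-reinforced priors by requiring predictions to depend on specified local counts. We allow linear dependence on all counts and require only asymptotic optimality. The Doob family appears because locality is dropped.

Huh (2014) and Duarte, Marigliano and Sturmfels (2021) characterize discrete models with rational maximum likelihood estimators through Horn uniformization. The residue argument that opens our classification is borrowed from this theory. Our contribution is to solve the resulting equations explicitly for Markov chains. Correcting an estimator by a statistic of known mean zero is also classical; see Müller, Schick and Wefelmeyer (2001). Here the correction must fit in a fixed window, be exactly unbiased, and keep the logits nonnegative on every input.

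## 2 Problem setup

### 2.1 Input data: structured Markov chains

Let $\mathcal X$ have $S\ge2$ tokens. An *edge* is a pair in $\mathcal X^2$, loops included. Let $\mathcal P$ be the set of stochastic matrices with positive entries.

A *model* is a connected real-analytic submanifold $M\subseteq\mathcal P$ of dimension $d\ge1$. We fix a compactly supported prior $\mu$ with a density on $M$. A sequence is generated by drawing $P\sim\mu$ and running $P$ from a uniform first token.

The *algebraic dimension* $D$ is the dimension of the Zariski closure $\overline M$, the common zero set of all polynomials that vanish on $M$. Thus $d\le D\le S(S-1)$.

### 2.2 Mamba architecture

A *network* consists of an embedding, one Mamba-2 block with a residual connection, a linear layer, and $L_1$ normalization. The block is that of Bondaschi et al. (2025), with any width and any number of independently parametrized heads whose outputs are summed. Its ReLUs and output gate may be kept or removed. Removing them gives multi-head MambaZero.

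Let $w\ge2$ be the convolution window and $\omega_t=x_{t-w+1}^t$, padded at the start. Our lower bounds use only that every network has the form

$$
H_t=\Lambda(x_t)H_{t-1}+u(\omega_t),\qquad
\mathrm{logit}_t=y(\omega_t)+\Gamma(\omega_t)H_t,\qquad
f_t=\frac{\mathrm{logit}_t}{\|\mathrm{logit}_t\|_1},
$$

where $\Lambda(x)$ is diagonal with entries, called *gates*, in $(0,1]$. We require $f_t$ to be a probability vector on every input. So the logits are nonnegative and not all zero.

### 2.3 Learning task and benchmark

The redundancy is the cumulative excess cross-entropy

$$
R_T(P)=\sum_{t\le T}\mathbb E_P\,D_{\rm KL}\big(P(x_t,\cdot)\,\|\,f_t\big).
$$

We study the number of parameters that Mamba effectively pays for:

$$
\rho_w=\inf_{\text{networks of window }w}\ \liminf_{T\to\infty}\ \frac{2}{\log T}\int R_T(P)\,\mu(\mathrm dP).
$$

The weights are fixed as $T$ grows, and $\rho_w$ is nonincreasing in $w$. For unrestricted predictors the corresponding number is $d$ (Rissanen, 1984). For Laplacian smoothing it is $S(S-1)$.

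## 3 Which priors does Mamba match exactly?

Each family below assigns colors to some edges and leaves the others blank. It has a positive parameter $\theta_C$ for each color $C$.

The first two kinds partition $\mathcal X$ into blocks. Each color has one or two *ends*, which are blocks, and every state in an end has an outgoing edge of that color. Let $\varepsilon_A(C)$ be the number of ends of $C$ equal to $A$, and put $\theta_A=\sum_C\varepsilon_A(C)\theta_C$.

From a state in $A$, the chain takes each blank edge with a fixed probability. With the remaining probability it draws a color from the law $\varepsilon_A(C)\theta_C/\theta_A$. It then chooses among that state's edges of this color with fixed probabilities.

**Pólya families.** Each color has one end, and all its edges start there. Examples are $\mathcal P$ itself, i.i.d. sources, and random walks on a group with unknown step law.

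**Reversal families.** The blocks carry an involution $A\mapsto A^*$, and blank edges stay inside blocks. Each color has two ends $A,B$, possibly equal. Its edges run from $A$ to $B^*$ or from $B$ to $A^*$. The parameters satisfy $\theta_A=\theta_{A^*}$. The basic example is the set of all reversible chains.

**Doob families.** Fix $Q\in\mathcal P$, and let $\nu_i$ be the law of the first color seen by the $Q$-chain started at $i$. We require $\nu_i$ to equal one law $\nu$ whenever a colored edge ends at $i$. Set

$$
h_i(\theta)=\sum_C\frac{\nu_i(C)}{\nu(C)}\theta_C,\qquad
P_\theta(i,j)=\frac{Q_{ij}}{h_i(\theta)}\times
\begin{cases}h_j(\theta)&(i,j)\text{ blank},\\ \theta_C/\nu(C)&(i,j)\text{ of color }C.\end{cases}
$$

This chain secretly draws its next color, then follows $Q$ conditioned to produce that color. For example, take $Q$ uniform on $\{0,1,2\}$, and give $1\to0$ and $2\to0$ different colors, with weights $s$ and $1-s$. Then

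$$
P_s=\begin{pmatrix}
\frac13&\frac{2(1+s)}9&\frac{2(2-s)}9\\[2pt]
\frac{s}{1+s}&\frac13&\frac{2-s}{3(1+s)}\\[2pt]
\frac{1-s}{2-s}&\frac{1+s}{3(2-s)}&\frac13
\end{pmatrix}.\tag{1}
$$

In all three kinds, the analogue of add-$\beta$ smoothing is to set $\theta_C=n_C+\beta_C$, where $n_C$ counts the past transitions of color $C$.

**Theorem 1.** *Let $F$ be a Pólya, reversal or Doob family. A MambaZero network with window $2$ and $S(S+1)$ heads is exactly the Bayes predictor of a prior on $F$, which may depend on the first token. It satisfies $R_T(P)=(\tfrac12\dim F+o(1))\log T$, uniformly on compact subsets of $F$.*

The proof is in Appendix B.

## 4 How much structure Mamba can use

### 4.1 Main theorems

**Theorem 2 (Mamba pays the algebraic dimension).** *For every model and prior, $\rho_w\ge D$ for all $w$, and $\lim_{w\to\infty}\rho_w=D$.*

**Theorem 3 (Classification).** *The following are equivalent:*

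1. *$\rho_w=D$ for some $w$.*
2. *$\rho_2=D$.*
3. *$M$ lies in a Pólya, reversal or Doob family of dimension $D$.*

*In particular, a finite window attains the Bayes value $d$ if and only if $M$ is an open subset of such a family.*

Since $\rho_w$ is an infimum, a strict inequality $\rho_w>D$ is uniform over width, heads and gates. The examples below show three different behaviors.

| Model | $d$ | What Mamba pays |
|---|---|---|
| Reversible chains | $S(S+1)/2-1$ | $\rho_2=d$ |
| Doubly stochastic chains, $S\ge3$ | $(S-1)^2$ | $\rho_w>d$ for all $w$, and $\rho_w\to d$ |
| $P_{ij}\propto e^{s\,a_{ij}}$, with rationally independent $a_{ij}$ | $1$ | $\rho_w=S(S-1)$ for all $w$ |

In the last example only one number is unknown, yet no network improves on Laplacian smoothing at leading order.

### 4.2 Key mechanism and proof sketch

**Counts determine the limit.** State coordinates that forget remain bounded in probability. Apart from a degenerate case, the prediction is therefore asymptotically a ratio of linear forms in the window counts. Consistency on $M$ is then a rational identity in $P$, so it extends to $\overline M$. A Cramér–Rao argument on $\overline M$ gives $\rho_w\ge D$.

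**Long windows enforce polynomial constraints.** Each polynomial vanishing on $M$ yields a statistic of mean zero on $M$. One part of a long window estimates $P$ roughly and selects the best combination of these statistics. The other part evaluates it. Optional stopping keeps the correction small enough to preserve nonnegative logits.

**Exact efficiency is rigid.** If $\rho_w=D$, the limiting predictor must be the maximum likelihood estimator. Its likelihood equations force each numerator and denominator to satisfy a conservation law on cycles. We solve these laws and obtain the three families.

The full proofs are in Appendices C–E.

## 5 Beyond the training prior

**Corollary 4.** *Suppose $D=S(S-1)$, and a network has $R_T(P)=o(T)$ for $\mu$-almost every $P$. Then $f_t-P(x_t,\cdot)\to0$ in probability for every $P\in\mathcal P$.*

This applies when $M$ is any small open ball, or the curve in the table. It is an idealized counterpart of the hold-out experiment of Bondaschi et al. (2025). A network that is consistent on the training kernels is consistent on all the others.

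## 6 Conclusion

One Mamba layer with a normalized linear readout uses exactly the algebraic part of its prior knowledge. A finite convolution uses all of that part only for tying, time reversal and Doob conditioning.

These results concern representation with fixed weights. They do not cover training, an MLP or softmax readout, or weights tuned to the horizon. The construction for Theorem 2 also has width exponential in $w$. The classification for higher-order chains remains open.

## A Preliminaries

Let $Z_w$ be the space of real functions on $\mathcal X^w$ whose first and last $(w-1)$-token marginals agree. Let $Z_w^+$ be its strictly positive part, and write $Z=Z_2$. A function on edges annihilates $Z$ exactly when it is a gradient $\phi(j)-\phi(i)$.

For $n\in Z_w$, write $n_{ij}$ for its two-token marginal, $n_i=\sum_jn_{ij}$, and $\hat P(n)_{ij}=n_{ij}/n_i$. Let $m=m(P)$ be the stationary window law, $\pi$ the stationary token law, and $N_t$ the counts of unpadded windows.

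On matrices with zero row sums we use the Fisher inner product $\langle v,v'\rangle=\sum\pi_iv_{ij}v'_{ij}/P_{ij}$. Differentials are taken at $m$ unless stated otherwise. Thus $(\mathrm d\hat P\,n)_{ij}=(n_{ij}-P_{ij}n_i)/\pi_i$, and the score in direction $v$ is

$$
s_v(n)=\sum n_{ij}v_{ij}/P_{ij}=\langle v,\mathrm d\hat P\,n\rangle .
$$

We use the following standard facts; see Billingsley (1961) for the limit theory.

- **(M1)** $\sqrt t\,(N_t/t-m)$ converges to a centered Gaussian $G\in Z_w$, asymptotically independently of $\omega_t$. Its fourth moments are bounded and its second moments converge, locally uniformly in $P$.
- **(M2)** For a linear form $\varphi$ on $Z_w$, $\operatorname{Cov}(\varphi(G),s_v(G))=\varphi(\partial_vm)$. In particular, $\mathrm d\hat P\,G$ is a standard Gaussian. If $\varphi(m)=0$ and $\varphi\neq0$, then $\operatorname{Var}\varphi(G)>0$.
- **(M3)** Let $P$ lie on a smooth submanifold of $\mathcal P$. For $n$ near $m(P)$, the likelihood $P'\mapsto\sum n_{ij}\log P'_{ij}$ has a unique critical point $P^*(n)$ on the submanifold near $P$. Moreover $\mathrm dP^*=\Pi\,\mathrm d\hat P$, where $\Pi$ is the orthogonal projection onto the tangent space. This is the implicit function theorem.

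**Lemma 5.** *Fix a network and a window $c$ with last token $i$. There is a linear map $W_c$, nonnegative on $Z_w^+$, such that $\mathrm{logit}_t=W_cN_t+O_P(1)$ on $\{\omega_t=c\}$. Put $e_t=\mathbb E_P[D_{\rm KL}(P(i,\cdot)\|f_t);\ \omega_t=c]$.*

*(a) If $W_c$ vanishes on $Z_w$, then $\liminf e_t>0$ unless $P(i,\cdot)$ lies in a finite set determined by the network.*

*(b) Otherwise let $\Phi_c(n)=W_cn/\mathbf 1^\top W_cn$. If $\Phi_c(m)\ne P(i,\cdot)$, then $\liminf e_t>0$. If $\Phi_c(m)=P(i,\cdot)$, then*

$$
\liminf 2te_t\ \ge\ V_c(P):=m(c)\sum_j\operatorname{Var}(\mathrm d\Phi_{cj}\,G)/P_{ij}.
$$

*(c) In the last case, suppose all gates are $1$ and the logits are bounded below by a positive constant. Then $2te_t\to V_c(P)$, uniformly on compact sets of such $P$.*

*Proof.* Call a coordinate *leaky* if its gate is below $1$ on some token. Leaky coordinates are bounded in $L^1$. They are also bounded along any periodic input containing every token. The other coordinates are linear in $N_t$, up to a term depending on the first $w-1$ tokens. This defines $W_c$.

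Repeating an Euler circuit of an integer point $n\in Z_w^+$ shows that $W_cn\ge0$, and this extends to $Z_w^+$ by scaling and continuity. A nonzero linear form that is nonnegative on an open cone is positive there. So $\Phi_c$ is well defined.

Part (b) follows from (M1), the delta method and Fatou's lemma. For (c), expand the divergence on $\{|N_t/t-m|\le\delta\}$ for a small fixed $\delta$. The complement has probability $O(t^{-2})$, and the divergence is always $O(\log t)$.

For (a), consider inputs $cz$ that begin and end with $c$. Their counts differ from those of $c$ by an element of $Z_w$. Hence their logits are $y_0+\Gamma H$, where $H$ is the leaky part of the state and $y_0,\Gamma$ are fixed. Reading $z$ maps $H$ to $\Lambda_zH+u_z$. Fix such a word $z_0$ containing every token. Its map is a contraction, with a fixed point $H^*$. Put $y(z)=y_0+\Gamma(\Lambda_zH^*+u_z)$.

Suppose $y(z)\ne0$ for some $z$. For large fixed $k$, consider the event that the input begins with $c$, ends with $cz_0^kz$, and has bounded leaky state before this suffix. Its probability is bounded below as $t\to\infty$. On it, the logits are as close to $y(z)$ as we wish. So $\liminf e_t>0$ unless $P(i,\cdot)=y(z)/\|y(z)\|_1$.

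Suppose instead that $y(z)=0$ for all $z$. Then the logits on $cz$ are

$$
\Gamma\Lambda_z(H_c-H^*)=\sum_gv_g\prod_{x\text{ in }z}g(x),
$$

where $H_c$ is the leaky state after $c$, the gate functions $g$ are distinct, and $v_g\neq0$. For $g\ne g'$, the quantity $|\sum_s\log(g/g')(x_s)|$ tends to infinity in probability, by the law of large numbers or by (M1) and (M2). So one term dominates with probability tending to one. The exceptional set is $\{v_g/\|v_g\|_1\}$. ∎

## B Proof of Theorem 1

For $n\in Z^+$, let $\Psi(n)$ be the kernel with $\theta_C=n_C$. Let $o_A$ count the colored edges starting in block $A$. In a Pólya family, $\theta_A=o_A$. In a reversal family, flow conservation gives $\theta_A=o_A+o_{A^*}=\theta_{A^*}$. So $\Psi$ takes values in $F$.

**Consistency.** We claim that $\Psi(m(P))=P$ on $F$. This is immediate for Pólya families.

In a reversal family, the blocks visited at colored steps form a chain with stationary measure $(\theta_A)$, since the flow into $B^*$ is $\theta_B=\theta_{B^*}$. So the frequency of $C$ is proportional to $2\theta_C$.

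In a Doob family, normalize $\sum\theta_C=1$. Then $h_j=1$ wherever a colored edge ends. Given $x_1$, a path has probability

$$
\prod_sQ_{x_sx_{s+1}}\ \prod_C\Big(\frac{\theta_C}{\nu(C)}\Big)^{n_C}\ \frac{h_{x_t}(\theta)}{h_{x_1}(\theta)}.\tag{2}
$$

Thus the colors after the first are i.i.d. with law $\theta$. This proves the claim. As a smooth retract of $\mathcal P$, each $F$ is a manifold.

**Efficiency.** The map $\Phi=\Psi$ satisfies the likelihood identity

$$
\sum_{i,j}n_{ij}\,\mathrm d\log\Phi_{ij}(n)=0\qquad(n\in Z^+),\tag{3}
$$

with the differential taken at $n$. For the first two kinds, the left side is $\sum_C\mathrm dn_C-\sum_Ao_A\,\mathrm d\log\theta_A=\sum_C\mathrm dn_C-\sum_A\mathrm do_A=0$. For the third, the factors $h_i$ cancel by flow conservation. What remains is $\sum_Cn_C\,\mathrm d\log(n_C/\sum_{C'}n_{C'})=0$.

Near $m(P)$, the map $\Psi$ is a submersion onto $F$. Hence (3) and (M3) give $\Psi=P^*$ there, and $\mathrm d\Psi=\Pi\,\mathrm d\hat P$. By (M2), $\sum_cV_c=\dim F$.

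**Bayes property.** Predict with $\theta_C=n_C+\beta_C$, where $\beta>0$. For Pólya families this is Dirichlet conjugacy.

For Doob families, take the prior proportional to $h_{x_1}(\theta)\,\mathrm{Dir}(\beta)$. Since $h_i$ is linear, the part of (2) that depends on $\theta$ integrates to a constant times $\mathrm B(n+\beta)\,h_{x_t}\big((n+\beta)/\|n+\beta\|_1\big)$. Here $\mathrm B$ is the multivariate beta function. Ratios of successive path probabilities give the stated predictor.

For reversal families, let $A_1$ be the initial block. Let $\beta$ be half the color counts of a path from $A_1^*$ to $A_1$ that uses every edge. Then $\beta_A-\mathbf 1[A^*=A_1]$ is the same for $A$ and $A^*$. At a colored step from $A$, the denominator is

$$
o_A+o_{A^*}+\mathbf 1[A=A^*]+\beta_A-\mathbf 1[A^*=A_1].
$$

So the denominators used by each orbit $\{A,A^*\}$ form a fixed arithmetic progression. The factors $n_C+\beta_C$ used by each color do too. Path probabilities therefore depend only on $x_1$ and the transition counts.

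Every transition has conditional probability at least a constant times $1/t$. By the conditional Borel–Cantelli lemma, every state recurs. A recurrent process whose path probabilities depend only on the start and the counts is a mixture of Markov chains (Diaconis and Freedman, 1980). The random kernel $P$ is irreducible, so every state has positive frequency. Borel–Cantelli then shows that every edge is used, so $P\in\mathcal P$. The predictions converge to $\Psi(m(P))$, and the martingale law of large numbers gives $P=\Psi(m(P))\in F$.

**Realization.** When $x_t=i$, the predictor is proportional to logits of the form $\beta_{ij}(x_1)+\sum_{u,v}r_{ij}(u,v)n_{uv}$, bounded below by a positive constant. For a constant row, use that row times $t$.

Use one-hot embeddings and unit gates and step sizes. In the notation of Bondaschi et al. (2025), give head $(i,u)$ the values

$$
c_t=\mathbf 1[x_t=i],\qquad b_t=\mathbf 1[x_{t-1}=u],\qquad \tilde x_t=(r_{ij}(u,x_t))_j.
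$$

Another $S$ heads store the offsets. They use $b_t=\mathbf 1[t=1]$, obtained by applying the kernel $(-1,1)$ to a constant channel. Lemma 5(c) gives the redundancy. ∎

## C Proofs of Theorem 2 and Corollary 4

Let $I$ be the ideal of polynomials, on the affine space of matrices with unit row sums, that vanish on $M$. An analytic function on $M$ that vanishes on a set of positive volume vanishes identically. In particular, $I$ is prime.

Put $\mathcal T_P=\{v:\mathrm dq_P(v)=0\text{ for all }q\in I\}$, with orthogonal projection $\Pi_P$. On $\overline M$ we have $\dim\mathcal T_P\ge D$. Equality holds off a proper algebraic subset, which is $\mu$-null. Near such a *regular* point, $\overline M$ is a $D$-dimensional manifold with tangent space $\mathcal T_P$ (Bochnak et al., 1998, §3.3).

### C.1 Lower bound

Call a system $W=(W_c)$ of linear maps on $Z_w$ *consistent* if:

- each $W_c$ is nonnegative on $Z_w^+$ and normalized by $\mathbf 1^\top W_c\mathbf 1=1$;
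- $\Phi_c(m(P))=P(i,\cdot)$ for all $P\in M$, where $i$ is the last token of $c$.

Write $V_W=\sum_cV_c$.

Take a network for which the lower limit defining $\rho_w$ is finite. By Fatou's lemma, $\liminf e_t=0$ for $\mu$-almost every $P$ and every $c$. If $W_c\neq0$ on $Z_w$, Lemma 5(b) and analyticity give $\Phi_c(m(P))=P(i,\cdot)$ on $M$. If $W_c=0$, Lemma 5(a) shows that row $i$ is constant on a set of positive volume, hence on $M$. In that case replace $W_c$ by this row times the total count, which has $V_c=0$. After rescaling we have a consistent system, and the network's lower limit is at least $\int V_W\,\mathrm d\mu$.

For any consistent system, $\Phi_c(m(P))-P(i,\cdot)$ is rational in $P$. Its denominator is positive on $\mathcal P$, and its numerators lie in $I$. Hence

$$
\mathrm d\Phi_c(\partial_vm)=v(i,\cdot)\qquad(P\in M,\ v\in\mathcal T_P).
$$

The form $(\Pi_P\mathrm d\hat P)_{ij}$ satisfies the same equation as $\mathrm d\Phi_{cj}$, and it is a score $s_v$ with $v\in\mathcal T_P$. By (M2), it is uncorrelated with the difference of the two forms. Therefore

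$$
V_W(P)=\dim\mathcal T_P+\sum_{c,j}\frac{m(c)}{P_{ij}}\operatorname{Var}\Big(\big(\mathrm d\Phi_{cj}-(\Pi_P\mathrm d\hat P)_{ij}\big)G\Big).\tag{4}
$$

This proves $\rho_w\ge D$.

In Corollary 4, the hypothesis again gives $\liminf e_t=0$, and $I=0$. No row is constant on $M$, so no $W_c$ vanishes on $Z_w$. The identity $\Phi_c(m(P))=P(i,\cdot)$ then holds on all of $\mathcal P$, and the law of large numbers finishes the proof. ∎

### C.2 Small unbiased statistics

**Lemma 6.** *For each $q\in I$ there is a polynomial $p$, positive on $\mathcal P$, with the following property. For every $\eta>0$ and arbitrarily large $\ell$, there is a statistic $\zeta(x_0,\dots,x_\ell)$ such that*

$$
|\zeta|\le\eta,\qquad \mathbb E_P[\zeta\mid x_0]=0\quad(P\in M),\qquad \mathbb E_P(\zeta-\zeta^{\rm lin})^2=O(\ell^{-2}).
$$

*Here $\zeta^{\rm lin}=\mathrm d(pq)_P(\mathrm d\hat P\,N/\ell)$, and $N$ holds the transition counts of $x_0^\ell$. The last bound is uniform on $\operatorname{supp}\mu$.*

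*Proof.* **An unbiased statistic.** Fix a state $o$, and set $B_{uv}=P_{ou}P_{uv}P_{vo}$ and $\delta_u=P_{ou}P_{uo}$. The matrix $\operatorname{diag}(\delta)-B$ is obtained from $\mathrm{Id}-P$ by positive row and column scalings. Its kernel is spanned by $(1/P_{uo})_u$, and a column $z$ of its adjugate is a positive multiple of this vector. Hence

$$
P_{uv}=B_{uv}z_v/(\delta_uz_u).
$$

Take $p=\prod_u(\delta_uz_u)^{\deg q}\prod_{u,v}P_{uv}$. Each $B_{uv}$ and $\delta_u$ is the weight of a closed walk. So $pq$ is a combination of monomials $\prod P_{uv}^{n_{uv}}$ with integer $n\in Z^+$. By Euler's theorem, each such monomial is the probability of a particular closed walk from any given start. A combination $\xi$ of indicators of these walks therefore satisfies $\mathbb E_P[\xi\mid x_0]=(pq)(P)$ for all $P$.

**Reducing its variance.** Let $\xi_k$ be the conditional expectation of $\xi$ given $x_0$ and the counts of the first $k$ transitions. It does not depend on $P$, has the same mean, and is bounded by $\|\xi\|_\infty$.

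Condition also on the last exit from each state other than the final one. The remaining exits from the states then occur in independent uniform orders; this is the bijection in the BEST theorem. So $\xi_k=(pq)(\hat P)+O(1/k)$ whenever every state is left at least a fixed fraction of $k$ times. Taylor expansion and (M1) show that $\xi_k$ differs from its linearization by $O(k^{-2})$ in mean square. They also give $\mathbb P(|\xi_k|>\eta/2)=O(k^{-2})$.

**Making it small.** Fix an integer $b\ge\max(1,2\|\xi\|_\infty/\eta)$ and let $\ell=bk$. Add $\xi_k/b$ over $b$ consecutive blocks, stopping after the first block with $|\xi_k|>\eta/2$. The sum $\zeta$ is bounded by $\eta$. It has mean zero on $M$ by optional stopping. Early stopping has probability $O(\ell^{-2})$, which gives the last bound. ∎

### C.3 Upper bound

Apply Lemma 6 to finitely many generators of $I$, and call the resulting products $q_a$. On $M$, the common kernel of the $\mathrm dq_a$ is $\mathcal T_P$. Let $\chi:M\to[0,1]$ be continuous and compactly supported in the regular points. There are bounded continuous functions $\alpha_{a,ij}$ on all stochastic matrices such that

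$$
P_{ij}\sum_a\alpha_{a,ij}(P)\,\mathrm dq_a(v)=-\chi(P)\,(v-\Pi_Pv)_{ij}\qquad(P\in\operatorname{supp}\mu).
$$

Indeed, the pseudoinverse of $(\mathrm dq_a)_a$ is continuous where its rank is constant, and Tietze's theorem extends the coefficients. Choose $\eta$ so that $\eta\sum_a|\alpha_{a,ij}|\le1$ everywhere.

Split a window into $r$ transitions followed by $\ell$ transitions. From the first part compute the empirical edge frequencies $\tilde m$ and kernel $\tilde P$, making unvisited rows uniform. From the second compute the statistics $\zeta_a$. Define

$$
g_{ij}=\tilde m_{ij}\Big(1+\sum_a\alpha_{a,ij}(\tilde P)\,\zeta_a\Big).
$$

Then $g_{ij}\ge0$ on every input, and its stationary mean is exactly $m_{ij}$ for $P\in M$. When $x_t=i$, use the logits $\sum_{s\le t}g_{ij}(\omega_s)$ plus a positive offset.

**Realization.** One head with ReLUs and unit gates suffices. Number the tokens $0,\dots,S-1$ and set $b_t=c_t=1$. As $\tau$ varies, the channels $\mathrm{ReLU}\big(\sum_{k<w}S^k(x_{t-k}-\tau)\big)$ span all functions of a full window. Take $S$ copies, and let the output gate select the copy indexed by $x_t$. Padded windows contribute a bounded amount, which a large offset from the residual connection absorbs.

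**Variance.** Compare $g_{ij}$ with

$$
g^0_{ij}=\tilde m_{ij}+m_{ij}\sum_a\alpha_{a,ij}(P)\,\zeta_a^{\rm lin}.
$$

The difference has mean zero given everything before the last $\ell$ transitions. Its shifts by more than $\ell$ are therefore uncorrelated. So its partial sums have asymptotic variance at most

$$
(2\ell+1)\,\mathbb E(g_{ij}-g_{ij}^0)^2\le(2\ell+1)\big(o_{r\to\infty}(1)+O(\ell^{-2})\big).
$$

This tends to zero uniformly on $\operatorname{supp}\mu$ as $r\to\infty$ and then $\ell\to\infty$.

Put $J=\mathrm d\hat P\,G$. The normalized sums of $g^0_{ij}$ have fluctuation $G_{ij}-\chi\pi_i(J-\Pi_PJ)_{ij}$. After normalizing rows, this becomes $J-\chi(J-\Pi_PJ)$. By Lemma 5(c),

$$
\lim_{w\to\infty}\rho_w\le D+\big(S(S-1)-D\big)\int(1-\chi)^2\,\mathrm d\mu .
$$

The integral can be made arbitrarily small. ∎

## D Linear-fractional likelihood estimators

**Proposition 7.** *Let $W_{ij}$ be linear forms on $Z$ that are positive on $Z^+$, and let $W_i=\sum_jW_{ij}$. If $\Phi_{ij}=W_{ij}/W_i$ satisfies (3), then $\Phi$ is the map $\Psi$ of a Pólya, reversal or Doob family.*

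### D.1 Labels and a conservation law

Fix $n^0\in Z^+$. Rescale $W_{ij}$ and $W_i$ to equal $1$ at $n^0$, and call the results the *labels* $\lambda(ij)$ and $\lambda(i)$. If row $i$ of $\Phi$ is constant, first choose its forms to be multiples of a positive form that gives a label used nowhere else.

An edge $(i,j)$ is *fixed* if $\lambda(ij)=\lambda(i)$, and *free* otherwise. It is *aligned* if $\lambda(ij)=\lambda(j)$. Each free edge gives an *arc* $\lambda(i)\to\lambda(ij)$. A label is *terminal* if no arc leaves it. For a label $K$, set

$$
U_K=\{i:\lambda(i)=K\},\qquad b_K(i,j)=\mathbf 1[\lambda(ij)=K]-\mathbf 1[\lambda(i)=K].
$$

We view $b_K$ as a linear form, and identify closed walks with their counts.

Identity (3) reads $\sum_Kb_K(n)\,\mathrm dK/K(n)=0$. Multiply by $K(n)$ and evaluate at a generic point of the hyperplane $K=0$. This shows that $b_K$ vanishes on that hyperplane. So for some $\kappa_K\in\mathbb R$,

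$$
b_K=\kappa_KK\quad\text{on }Z.\tag{5}
$$

All labels are nonnegative on closed walks. We record six consequences.

**(F1)** *The free edges of a nonconstant row carry at least two labels.* Indeed, their forms sum to a positive multiple of $\lambda(i)$.

**(F2)** *Each label is a convex combination of the terminal labels reachable from it. If it vanishes on a closed walk, so do all labels reachable from it.* For the first claim, a nonterminal label is a convex combination of other reachable labels, so it is not an extreme point of their hull. The second follows from $0\le W_{ij}\le W_i$.

Also, a terminal label with an incoming arc has $U_K=\emptyset$. By (5), it is a positive multiple of the count of its edges.

**(F3)** *If $(u,v)$ is free and $\lambda(u)$ vanishes on $u\to v\to u$, then $(u,v)$ and $(v,u)$ are aligned.* Both $\lambda(u)$ and $\lambda(uv)$ vanish on this walk. Applying (5) to each gives the two alignments.

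In the remaining facts, $K$ is nonterminal.

**(F4)** *If $Y\supseteq U_K$ and $b_K$ vanishes on closed walks in $Y$, then on edges inside $Y$,*

$$
b_K(u,v)=\sigma\big(\mathbf 1_{U_K}(v)-\mathbf 1_{U_K}(u)\big)\quad\text{for some }\sigma\in\{0,1\}.
$$

Indeed, $b_K$ is a gradient on $Y$. It is nonpositive on edges starting in $U_K$ and nonnegative on the others. So its potential is maximal on $U_K$ and minimal elsewhere. In particular, if $\kappa_K=0$, we may take $Y=\mathcal X$. Then $\sigma=1$, and every edge into $U_K$ is aligned.

**(F5)** *If $\kappa_K>0$, every free edge starting in $U_K$ is aligned.* On the corresponding two-step closed walk, $b_K\le0$. So $K$ vanishes there, and (F3) applies.

**(F6)** *If $\kappa_K<0$, then $K$ vanishes on closed walks avoiding $U_K$, and every free edge labeled $K$ ends in $U_K$.* This holds because $b_K\ge0$ on edges starting outside $U_K$.

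### D.2 First case: every arc ends at a terminal label

Color each free edge by its label, and leave fixed edges blank. The form of an edge of color $C$ is a positive multiple of $n_C$.

Fix a nonterminal label $K$. Put $U=U_K$, and let $E$ be the set of free edges starting in $U$. By (5), $K$ is proportional to the count $n(E)$. So for $i\in U$, the probability of color $C$, given that a free edge is taken, is $f_i(C)n_C/n(E)$. Here $f_i(C)\ge0$, with strict inequality exactly when $C$ occurs in row $i$.

Regard $f_i$ as a function on edges, zero on blank ones. These probabilities sum to one, so $f_i-\mathbf 1_E$ is a gradient. In vector notation over $i\in U$,

$$
f(u,v)=\mathbf 1_E(u,v)\,\mathbf 1+\phi(v)-\phi(u),\qquad\phi:\mathcal X\to\mathbb R^U.\tag{6}
$$

The potential $\phi$ agrees at the two endpoints of a blank edge. Since $f\ge0$, it is constant outside $U$, and we take that constant to be zero. If $U=\mathcal X$, we instead normalize $\min\phi_i=0$. We also have

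$$
f_i(u,v)>0\ \Longrightarrow\ f(u,v)=\mathbf 1+\phi(j)-\phi(i)\text{ for some }j,\tag{7}
$$

because the color of $(u,v)$ then occurs in row $i$.

If $\phi$ is constant, then $f_i=\mathbf 1_E$, and we call $U$ a *plain* block. Each constant row also forms a plain block.

Otherwise, choose $i\in U$ such that $\tau=\phi(i)$ is an extreme point of the hull of $\phi(\mathcal X)$. Let $u\in U$ have $\phi(u)\ne\tau$. If $f_i(u,i)>0$, then (7) gives $2\tau-\phi(u)\in\phi(\mathcal X)$, contradicting extremality. Hence

$$
\phi_i(u)=\phi_i(i)+1.\tag{8}
$$

If two such states $u,v$ had different potentials, then $f_i(u,v)=f_i(v,u)=1$. By (7), both $\tau\pm(\phi(v)-\phi(u))$ would lie in $\phi(\mathcal X)$, again a contradiction. So $\phi$ takes at most two values on $U$.

*Two values.* Write $U=A\cup A^*$, where $A$ is the set on which $\phi=\tau$. If $U\neq\mathcal X$, then $f\ge0$ on edges entering and leaving $U$ gives $0\le\phi_i\le1$. In either case, (8) yields $\phi_i=\mathbf 1_{A^*}$ for every $i\in A$. The second value is then extreme as well, so $\phi_i=\mathbf 1_A$ for $i\in A^*$.

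*One value.* Now $\tau\ne0$, and there is a state $z\notin U$. Choose $i$ with $\tau_i\neq0$. Then $f_i(z,i)=\tau_i>0$, and (7) gives $2\tau-\mathbf 1\in\{0,\tau\}$. The option $\tau=\mathbf 1$ would give $f_i(i,z)=0$ on a free edge of row $i$, which is impossible. So $\tau=\frac12\mathbf 1$, and we put $A=A^*=U$.

Call the blocks from these two cases *starred*. On free edges, define

$$
\varepsilon_A(u,v)=\mathbf 1[u\in A]+\mathbf 1[v\in A^*],
$$

omitting the second term for plain blocks. By (6), $f_i$ is a positive multiple of $\varepsilon_A$ for $i\in A$. So $\varepsilon_A$ depends only on the color, and it is positive exactly for the colors in each row of $A$.

Plain and starred blocks cannot coexist. An edge from a plain block $A$ to a starred block $B$ is free, since the potential belonging to $B$ changes along it. Its color has $\varepsilon_A=1$ and $\varepsilon_{B^*}\ge1$. That color therefore occurs on an edge starting in $B^*$, where $\varepsilon_A=0$, a contradiction.

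If all blocks are plain, $\Phi$ is the map of a Pólya family. If all are starred, the potentials show that blank edges stay inside blocks, and $\Phi$ is the map of a reversal family.

### D.3 Second case: some arc ends at a nonterminal label

**Step 1: there is an arc $L\to L'$ with $\kappa_L<0$ and $L'$ nonterminal.** Take an arc $L_0\to L_1$ with $L_1$ nonterminal. Consider the set of labels from which $L_0$ is reachable, including $L_0$. No arc enters this set, and by (F2) some arc leaves it. The sum of its forms $b_K$ is thus negative on $Z^+$, so it contains a label $L$ with $\kappa_L<0$. Take the first arc on a walk from $L$ through $L_0$ to $L_1$.

Put $U=U_L$ and $Y=\mathcal X\setminus U$. Fix an edge $(u,x)$ with $u\in U$ and label $L'$.

**Step 2: all edges inside $Y$ are aligned.** By (F6) and (F2), every label reachable from $L$ vanishes on closed walks in $Y$. Apply (F4) to $L'$. If $Y=U_{L'}$, we are done. Otherwise take $y\in Y\setminus U_{L'}$. We claim that $\sigma=1$.

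- If $\kappa_{L'}=0$, this is part of (F4).
- If $\kappa_{L'}>0$ and $\sigma=0$, all free edges from $U_{L'}$ end in $U$. By (F5) they all have label $L$, contradicting (F1).
- If $\kappa_{L'}<0$ and $\sigma=0$, then $x\in U_{L'}$ by (F6). So $b_{L'}\ge1$ on $u\to x\to y\to u$, contradicting (5).

By (F3), the edges between $U_{L'}$ and any such $y$ are aligned. Thus $\lambda(y)$ is nonterminal and reachable from $L$, and (F4) applies to it with $\sigma=1$. This proves the step. It also shows that every state has a nonterminal label.

**Step 3: every label $K$ of a state in $Y$ has $\kappa_K\ge0$.** Suppose $\kappa_K<0$. If $Y\ne U_K$, Step 2 gives an arc from $K$ to another nonterminal label. If $Y=U_K$, then $K=L'$ and $x\in U_K$. In that case $b_K\ge0$ on $u\to x\to u$, so $b_K$ and $K$ both vanish there. Then $(x,u)$ is free, both edges are aligned by (F3), and we have an arc $K\to L$.

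Either way, Step 2 applies with $K$ in place of $L$. So all edges inside $\mathcal X\setminus U_K$ are aligned as well.

By (F2), some edge $(i,j)$ has a terminal label. It is not aligned, so it joins $U$ and $U_K$ in one direction or the other. There is a path of aligned edges from $j$ back to $i$. It goes through a third state if $Y\neq U_K$, and through $(u,x)$ or $(x,u)$ otherwise. On this path $b_{\lambda(i)}$ telescopes to $1$, while $b_{\lambda(i)}(i,j)=-1$.

Since $\kappa_{\lambda(i)}\neq0$, the label $\lambda(i)$ vanishes on the resulting closed walk. By (F2), so does $\lambda(ij)$. But that label counts the edge $(i,j)$, a contradiction.

**Step 4: all edges into $Y$ are aligned.** Suppose $(z,v)$ is not aligned, with $z\in U$ and $v\in Y$. Put $K=\lambda(v)$. By (F4) and Step 3, $\kappa_K>0$. By (F5) and (F1), there is $y\in Y\setminus U_K$.

On $z\to v\to y\to z$, the first two edges contribute $0$ and $-1$ to $b_K$. So $\lambda(yz)=K$, and $(y,z)$ is free and not aligned. By (F5) and Step 3, $\kappa_{\lambda(y)}=0$. Hence $(z,y)$ is aligned.

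The walk $z\to y\to z$ now has no edge with a terminal label. By (F2), $K$ vanishes on it. But $b_K=1$ there, contradicting (5).

**Step 5: identifying the family.** Color each unaligned edge by its label, and leave aligned edges blank. Colored edges end in $U$, and none has label $L$. For any label $K$,

$$
b_K(i,j)-\big(\mathbf 1_{U_K}(j)-\mathbf 1_{U_K}(i)\big)=\mathbf 1[\lambda(ij)=K]-\mathbf 1[\lambda(j)=K].
$$

For a color $K$, the right side is the indicator of that color. For $K=L$, it is minus the indicator of all colored edges. By (5), each color label is proportional to its count $n_C$, and $L$ is proportional to $\sum_Cn_C$.

Set $Q=\Phi(n^0)$, $\theta_C=n_C/\sum_{C'}n_{C'}$, $\nu=\theta(n^0)$ and $h_i=\lambda(i)/L$. Since $\Phi_{ij}=Q_{ij}\lambda(ij)/\lambda(i)$, we get

$$
\Phi_{ij}=Q_{ij}h_j/h_i\ \text{ on blank edges},\qquad \Phi_{ij}=Q_{ij}\theta_C/(\nu(C)h_i)\ \text{ on color }C.
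$$

The row-sum equations are the first-step equations for the first color under $Q$. Their unique solution is $h_i=\sum_C\nu_i(C)\theta_C/\nu(C)$.

For $i\in U$ we have $h_i=1$, so $\sum_C(\nu_i(C)/\nu(C)-1)n_C$ vanishes on $Z$. Its edge coefficients thus form a gradient. This gradient vanishes on all edges into a state of $Y$, since those are blank. Its potential is therefore constant, and $\nu_i=\nu$. So $\Phi$ is the map of a Doob family. ∎

## E Proof of Theorem 3 and the examples

Statement 3 implies statement 2 by Theorems 1 and 2, and statement 2 implies statement 1. Assume now that $\rho_w=D$.

**An efficient system exists.** Consistent systems form a compact set. Indeed, forms that are nonnegative on $Z_w^+$ and bounded at its interior point $\mathbf 1$ are bounded, and consistency is a closed condition. The map $W\mapsto\int V_W\,\mathrm d\mu$ is lower semicontinuous by Fatou's lemma. By Appendix C.1, some consistent system therefore has $V_W=D$ almost everywhere. Then (4) and (M2) give

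$$
\mathrm d\Phi_c=(\Pi_P\,\mathrm d\hat P)(i,\cdot)\quad\text{at }m(P)\tag{9}
$$

for $\mu$-almost every $P$.

Choose $S(S-1)-D$ elements of $I$ with independent differentials at a regular point $P_0\in M$. Their differentials are independent almost everywhere on $M$, and they express $\Pi_P$ rationally in $P$. Clearing denominators in (9) gives polynomials in $I$. Hence (9), like consistency, holds on a neighborhood $M'$ of $P_0$ in $\overline M$.

**It is the likelihood estimator.** For $n$ near $m(P_0)$, let $P=P^*(n)\in M'$ be given by (M3). The likelihood equations say that $\Pi_P\,\mathrm d\hat P\,n=0$ at $m(P)$. By (9), $\mathrm d\Phi_c\,n=0$ there. For a linear-fractional map, this means

$$
W_cn=P(i,\cdot)\,\mathbf 1^\top W_cn.
$$

So $\Phi_c(n)=P^*(n)(i,\cdot)$ on an open set. By rationality, $\Phi_c$ depends only on $i$ and the two-token marginal of $n$.

If $\Phi_c$ is nonconstant, one of its entries is a ratio of independent linear forms. Such a ratio is invariant under a translation only if both forms annihilate it. So the common denominator factors through $Z$, and hence so do all numerators. These forms are nonnegative on $Z^+$, since each point of $Z^+$ has a Markov extension in $Z_w^+$. They are nonzero by consistency, hence positive. For a constant row, use multiples of the total count.

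We obtain a map $\Phi$ as in Proposition 7. It equals $P^*$ on an open set, so it satisfies (3) there and therefore everywhere. Thus $\Phi=\Psi$ for a family $F$, and $M=\Phi(m(M))\subseteq F$. The maximal rank of $\Psi$ is $\dim F$. This analytic map has rank $D$ on an open set, so $\dim F=D$. The last sentence of the theorem follows from $d\le D\le\rho_w$. ∎

**The exponential curve.** The ratios $P_{ij}/P_{i1}$, for $j\neq1$, are exponentials with rationally independent exponents. They are algebraically independent, so $D=S(S-1)$.

**Doubly stochastic chains.** For $S\ge3$, no entry is constant on this model and no two entries are proportional. So a Pólya or reversal family containing it has no blank edges, has singleton blocks, and has distinct colors within each row.

- Such a Pólya family is $\mathcal P$, whose dimension is too large.
- Such a reversal family has $P_{ii}=P_{i^*i^*}$. Its involution is therefore trivial and its chains are reversible, which fails for some doubly stochastic chains.
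- In a Doob family, blank loops are constant, so every loop must be colored. Then all $h_i$ coincide, no edge is blank, and each color occurs in every row. This forces proportional entries.

So Theorem 3 gives $\rho_w>d$ for every $w$.

**The Doob kind is needed.** By (M3) and rationality, a family determines its map $\Psi$. In a Pólya or reversal family, the numerator of a nonconstant entry counts that entry's own edge. For the family (1),

$$
\Psi_{12}=\frac{n_{10}+2n_{20}}{3(2n_{10}+n_{20})}.
$$

Its numerator vanishes on $1\to2\to1$, so (1) is neither a Pólya family nor a reversal family.
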